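# Entropy Functions on Two-Dimensional Faces of the Polymatroidal Region of Degree Four: A Short Proof for 49 Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Chen listed the 59 types of two-dimensional faces of the polymatroidal region of degree four. In Part I of their work they determined the entropy functions of finite-valued random vectors on 49 of these types. We give a short, self-contained proof of that characterization. The main tool is a known bound for perfect secrecy, whose proof is a single summation. With a suitable choice of secret, shares and side information, it gives the converse for 27 types. Two further types take a few lines of direct computation, 13 need no converse, and 7 follow from the Zhang–Yeung inequality, whose proof is included. No support graphs or colorings are used, and the characterizations in degree three are not assumed. The machine enumeration of the faces is not reproved and is not needed in the proof.

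*Index terms:* entropy function, polymatroidal region, two-dimensional face, secret sharing

## I. Introduction

Put $N_n=\{1,\dots,n\}$. A finite-valued random vector $\mathbf X=(X_i,i\in N_n)$ has the *entropy function*
$$\mathbf h(A)=H(X_A),\qquad A\subseteq N_n,$$
and is said to *characterize* $\mathbf h$. Set functions that arise in this way are *entropic*, and they form the entropy region $\Gamma_n^*$. Each of them vanishes on $\emptyset$ and is monotone and submodular. These conditions define the *polymatroidal region* $\Gamma_n$, a polyhedral cone containing $\Gamma_n^*$. For a face $F$ of this cone, the problem is to find $F\cap\Gamma_n^*$.

The two nontrivial types of two-dimensional faces of $\Gamma_3$ were settled by Matúš [4] and by Chen and Yeung [5]. For $\Gamma_4$, Liu and Chen [1] found 59 types by an algorithm and characterized 49 of them. The other ten were treated in [2], [3] and are not considered here.

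The proof in [1] imports both degree-three theorems and then handles twelve further faces one at a time. For each it writes out a system of identities between probability masses. For five of them it also studies the components of a bipartite or tripartite support graph, using colorings and a structure lemma for tripartite graphs.

He and Chen [6], [7] have since studied faces spanned by two matroids in any degree. Their method restricts to circuits. The argument in [7] still uses Matúš's theorem and the tripartite lemma, which it extends to multipartite graphs. Seventeen of the 49 types have a non-matroidal ray and lie outside that setting.

This paper rests on one observation: on most of the faces that need a converse, some of the variables form a secret sharing scheme with two shares, possibly with side information. In such a scheme,
$$H(\text{secret})\le\log(\text{number of values of the secret})\le H(\text{share}\mid\text{side information}).$$
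So the logarithm of an integer lies between two linear functions of $\mathbf h$. When the two functions differ, we obtain Matúš's staircase region. When they agree, the secret is uniform, which gives the discrete conditions on the other faces. The converse for a face thus becomes one row of a table.

The secrecy bound is not new. Without side information it is Theorem 1 of Ho, Chan, Grant and Uduwerelle [8]. A bound of the same kind goes back to Blundo, De Santis and Vaccaro [9]. Ho, Chan and Grant [10] connected such bounds with constrained inequalities for three variables. Our contribution is to show that the conditional form replaces nearly all of the case analysis in degree four. The constructions are streamlined versions of those in [1], [4] and [12], and the last subsection follows Zhang and Yeung [11]. Beyond the elementary properties of entropy, everything we use is proved below.

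Section II fixes notation and gives the basic constructions. Section III lists the faces and states the theorem, and Section IV proves it.

## II. Preliminaries

### A. Notation

Logarithms have base two, and $v,v_1,v_2$ denote positive integers. Sets are written as strings and unions by juxtaposition. For a set function $\mathbf r$, put $\mathbf r(A\mid C)=\mathbf r(AC)-\mathbf r(C)$. We write $p(x_A)=\Pr(X_A=x_A)$. A *value* of a random variable always has positive probability.

### B. Matroids and extreme rays of $\Gamma_4$

We identify a polymatroid with its rank function. The following polymatroids on $N_4$ occur.

- $U^\alpha_{k,m}(A)=\min\{k,|A\cap\alpha|\}$, where $|\alpha|=m$. The superscript is omitted if $\alpha=N_4$.
- $R^\alpha=U^\alpha_{1,|\alpha|}$ for $\alpha\ne\emptyset$. This is our abbreviation for the rank-one matroids.
- $\mathcal W_2^\alpha(A)=\min\{2,|A|\}$ for $A\neq\alpha$, and $\mathcal W_2^\alpha(\alpha)=1$, where $|\alpha|=2$.
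- $\hat U^1_{k,5}(A)=\min\{k,|A|+|A\cap\{1\}|\}$ for $k=2,3$.
- $V_8^{12}$, which is $2$ on singletons, $3$ on pairs other than $12$, and $4$ on all other nonempty sets.

The symbol $(\mathbf r_1,\mathbf r_2)$ denotes the cone of all $\mathbf h=a\mathbf r_1+b\mathbf r_2$ with $a,b\ge0$. We write its points as $(a,b)$.

### C. Entropy functions on rays and segments

**Lemma 1** (standard; see [13]). A sum of entropic functions is entropic, and $bR^\alpha$ is entropic for every $b\ge0$.

*Proof.* For the sum, take independent characterizing vectors and pair their coordinates. For $bR^\alpha$, put one variable of entropy $b$ in all coordinates of $\alpha$ and constants elsewhere. ∎

**Lemma 2.** On each of the six cones below, every $(a,b)$ with $a+b=\log v$ is entropic.

*Proof.* Take independent $Y,Z,E$ in $\mathbb Z_v$, with $Y,Z$ uniform and $H(E)=a$. Such an $E$ exists by continuity. Define $\mathbf X$ as follows.

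| Cone | $(X_1,X_2,X_3,X_4)$ |
|---|---|
| $(U^{123}_{2,3},R^{12})$ | $(Y,\ Y+E,\ E,\ 0)$ |
| $(\mathcal W_2^{34},R^{12})$ | $(Y,\ Y+E,\ E,\ E)$ |
| $(\mathcal W_2^{14},R^{124})$ | $(Y,\ Y+E,\ E,\ Y)$ |
| $(\hat U^1_{2,5},R^{123})$ | $((Y,E),\ Y,\ Y+E,\ E)$ |
| $(U_{3,4},U^{123}_{2,3})$ | $(Y,\ Z,\ Y+Z+E,\ E)$ |
| $(\hat U^1_{3,5},\mathcal W_2^{23})$ | $((Y+Z,E),\ Y,\ Y+E,\ Z)$ |

In the first four rows, $Y$, $Y+E$ and $E$ have entropies $a+b$, $a+b$ and $a$. Any two of them determine $(Y,E)$, which has entropy $2a+b$.

In the fifth row, the coordinates have entropies $a+b,a+b,a+b,a$ and are pairwise independent. Any three determine $(Y,Z,E)$, which has entropy $3a+2b$.

In the sixth row, the coordinates have entropies $2a+b,a+b,a+b,a+b$. Also $H(X_{23})=2a+b$ and $H(X_{24})=H(X_{34})=2a+2b$. Every other set of at least two coordinates determines $(Y,Z,E)$.

In each row these are the values of $a\mathbf r_1+b\mathbf r_2$. ∎

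Setting $b=0$ and permuting indices gives
$$(\log v)\,\mathbf r\in\Gamma_4^*\qquad\text{for }\mathbf r=U^\alpha_{2,3},\ \mathcal W_2^\alpha,\ U_{3,4},\ \hat U^1_{2,5},\ \hat U^1_{3,5}.\tag{1}$$

## III. Two-Dimensional Faces of $\Gamma_4$

Two faces have the same *type* if a permutation of $N_4$ carries one to the other. Table I lists the representatives chosen in [1] for the 49 types, grouped by the shape of the answer. Its last three columns are explained in Section IV. We treat each entry simply as a cone with two given generators, and never use the fact that it is a face.

**Table I. The 49 types**

| Class | Faces $(\mathbf r_1,\mathbf r_2)$ | Types | $(S,A,B,C)$ | $\mathbf h(S)$ | $\mathbf h(A\mid C)$ |
|---|---|---|---|---|---|
| 1 | $(R^\alpha,R^\beta)$, $\alpha\ne\beta$ | 13 | | | |
| 2 | $(U^{123}_{2,3},R^{12})$, $(\mathcal W_2^{34},R^{12})$, $(\mathcal W_2^{14},R^{124})$ | 3 | $(3,2,1,\emptyset)$ | $a$ | $a+b$ |
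| 2 | $(\hat U^1_{2,5},R^{123})$ | 1 | $(4,3,2,\emptyset)$ | $a$ | $a+b$ |
| 3 | $(U^{123}_{2,3},R^\alpha)$, $\alpha=1,4,14$ | 3 | $(3,2,1,\emptyset)$ | $a$ | $a$ |
| 3 | $(\mathcal W_2^{14},R^1)$, $(\mathcal W_2^{34},R^1)$, $(\mathcal W_2^{14},R^{14})$, $(\mathcal W_2^{24},R^{14})$ | 4 | $(3,2,1,\emptyset)$ | $a$ | $a$ |
| 3 | $(U^{123}_{2,3},R^{124})$ | 1 | $(3,2,1,4)$ | $a$ | $a$ |
| 3 | $(U_{3,4},R^\alpha)$, $\alpha=1,12,123$ | 3 | $(4,3,2,1)$ | $a$ | $a$ |
| 3 | $(\hat U^1_{2,5},R^\alpha)$, $\alpha=1,2,12$ | 3 | $(4,3,2,\emptyset)$ | $a$ | $a$ |
| 3 | $(\hat U^1_{3,5},R^\alpha)$, $\alpha=1,2,12$ | 3 | $(4,3,1,\emptyset)$ | $a$ | $a$ |
| 3 | $(\hat U^1_{3,5},R^{234})$ | 1 | | | |
| 4 | $(U_{3,4},U^{123}_{2,3})$ | 1 | $(3,2,1,4)$ | $a+b$ | $a+b$ |
| 4 | $(\hat U^1_{3,5},\mathcal W_2^{23})$ | 1 | $(4,3,1,\emptyset)$ | $a+b$ | $a+b$ |
| 5 | $(\mathcal W_2^{12},U^{134}_{2,3})$ | 1 | $(1,3,4,\emptyset)$ | $a+b$ | $a+b$ |
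| 6 | $(U^{123}_{2,3},U^{124}_{2,3})$ | 1 | $(34,2,1,\emptyset)$ | $a+b$ | $a+b$ |
| 6 | $(\hat U^1_{3,5},U^{123}_{2,3})$ | 1 | $(3,2,1,\emptyset)$ | $a+b$ | $a+b$ |
| 7 | $(U^{123}_{2,3},R^{1234})$, $(U_{3,4},R^{1234})$ | 2 | | | |
| 8 | $(V_8^{12},R^\alpha)$, $\alpha=1,3,13,134,1234$ | 5 | | | |
| 9 | $(V_8^{12},U^{123}_{2,3})$, $(V_8^{12},U_{3,4})$ | 2 | | | |

**Theorem** (Liu and Chen [1]). A point $(a,b)$ of a face in Table I is entropic if and only if it satisfies the condition for the class of that face:

1. no condition;
2. $a+b\ge\log\lceil2^a\rceil$;
3. $a=\log v$ for some $v$;
4. $a+b=\log v$ for some $v$;
5. $a+b=\log v$ and $a=H(k_1/v,\dots,k_t/v)$, for some $v$ and positive integers $k_1,\dots,k_t$ with sum $v$;
6. $a=\log v_1$ and $b=\log v_2$ for some $v_1,v_2$;
7. $b>0$, or $b=0$ and $a=\log v$ for some $v$;
8. $a=0$;
9. $a=0$ and $b=\log v$ for some $v$.

In classes 8 and 9, the points with $a>0$ lie outside the closure of $\Gamma_4^*$.

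The case $b=0$ of class 3 characterizes the five kinds of rays in (1). This includes the results of [1] on $\hat U^1_{2,5}$ and $\hat U^1_{3,5}$.

## IV. Characterization of Entropy Functions on the Faces

**Lemma 3** (secrecy bound; see [8, Theorem 1]). Let $M,Y,Z,W$ be finite-valued random variables. Suppose that $M$ is independent of $(Y,W)$, independent of $(Z,W)$, and a function of $(Y,Z,W)$. If $M$ has $v$ values, then
$$H(M)\le\log v\le H(Y\mid W).$$

*Proof.* The first inequality is standard. Write $M=f(Y,Z,W)$, with $f$ extended arbitrarily to all triples. Fix a value $(y,w)$ of $(Y,W)$. For each value $m$ of $M$,
$$
\begin{aligned}
p(y\mid w)&=\Pr(Y=y\mid M=m,W=w)\\
&\le\Pr(f(y,Z,w)=m\mid M=m,W=w)\\
&=\Pr(f(y,Z,w)=m\mid W=w).
\end{aligned}
$$
The two equalities are the two independence assumptions. Summing over $m$ gives $v\,p(y\mid w)\le1$, and so $H(Y\mid W)\ge\log v$. ∎

Suppose that $\mathbf X$ characterizes $\mathbf h$, and that disjoint sets $S,A,B,C$ satisfy
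$$\mathbf h(S\mid AC)=\mathbf h(S\mid BC)=\mathbf h(S),\qquad \mathbf h(S\mid ABC)=0.\tag{2}$$
Apply Lemma 3 to the secret $X_S$, the shares $X_A,X_B$ and the side information $X_C$. With $v$ the number of values of $X_S$, it gives
$$\mathbf h(S)\le\log v\le\mathbf h(A\mid C).\tag{3}$$
If the two ends of (3) are equal, then $X_S$ is uniform.

Every quadruple in Table I satisfies (2) throughout the faces in its row. Since (2) is linear, it suffices to check each generator $\mathbf r$, and one of three cases always applies.

- If $\mathbf r=R^\alpha$, then $S\cap\alpha=\emptyset$. All terms of (2) are zero.
- If $\mathbf r=\hat U^1_{3,5}$, the quadruple is $(i,j,1,\emptyset)$. Here $\mathbf r(i\mid j)=\mathbf r(i\mid1)=\mathbf r(i)=1$ and $\mathbf r(i\mid1j)=0$.
- Otherwise, discard the elements of rank zero. Then $S,A,B$ are singletons, and $\mathbf r$ restricts to $U_{2,3}$ or $U_{3,4}$ on $SABC$. The first three terms of (2) are $1$ and the last is $0$.

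Hence (3) holds at every entropic point of these faces, with the two ends shown in the table. We now prove the theorem class by class. In each "only if" part, $\mathbf X$ characterizes $\mathbf h=(a,b)$.

### A. All-entropic faces

*Class 1.* This follows from Lemma 1. ∎

### B. Faces of Matúš type and of Chen–Yeung type

*Class 2.* By (3), $a\le\log v\le a+b$ for some $v$. This is equivalent to $a+b\ge\log\lceil2^a\rceil$. Conversely, for such a $v$ the point $(a,\log v-a)$ is entropic by Lemma 2. Lemma 1 lets us raise its second coordinate to $b$. ∎

*Class 3.* On every face except $(\hat U^1_{3,5},R^{234})$, inequality (3) reads $a\le\log v\le a$.

On that remaining face, for $\{i,j,k\}=\{2,3,4\}$,
$$\mathbf h(1)=2a,\quad\mathbf h(i)=a+b,\quad\mathbf h(ij)=2a+b,\quad\mathbf h(1i)=\mathbf h(234)=\mathbf h(N_4)=3a+b.$$
So $X_1$ is independent of $X_i$, and $X_j,X_k$ are independent given $X_i$. Also, each of $X_{1i}$ and $X_{234}$ determines $\mathbf X$. At any value $x$ of $\mathbf X$, therefore,
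$$p(x)=p(x_1)p(x_i),\qquad p(x_{ij})p(x_{ik})=p(x_i)p(x).$$
By the first identity, $p(x_2),p(x_3),p(x_4)$ equal a common number $q=q(x)$. By the second, any two of $p(x_{23}),p(x_{24}),p(x_{34})$ have product $q^2p(x_1)$, so each equals $q\sqrt{p(x_1)}$. Thus
$$p(x_3\mid x_2)=p(x_4\mid x_2)=\sqrt{p(x_1)}.$$
Fix $x_2$. Given $x_2$, every possible $x_3$ occurs with every possible $x_4$. So $p(x_3\mid x_2)$ is constant on its support, say $1/v$. Every $x_1$ occurs with this $x_2$, so $p(x_1)=1/v^2$ for all $x_1$. Hence $2a=H(X_1)=2\log v$.

The "if" part follows from (1) and Lemma 1 for the whole class. ∎

*Remark.* The same use of (3) works for $aU_{n-1,n}+bR^\alpha$ on $N_n$, whenever $n\ge4$ and $\emptyset\ne\alpha\ne N_n$. Partition $N_n$ into singletons $S,A,B$ and a set $C$, so that $S$ misses $\alpha$ and $C$ meets it. Then both ends of (3) equal $a$, so entropic points have $a=\log v$. In [7, Section III] this is split into three cases, and the case $|\alpha|=n-1$ uses support graphs.

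### C. Faces involving segments, partitions and grids

In classes 4, 5 and 6, both ends of (3) equal $a+b$. So $X_S$ is uniform on $v$ values and $a+b=\log v$.

*Class 4.* The "only if" part has just been proved. The "if" part is Lemma 2. ∎

*Class 5.* Here $X_1$ is uniform, and $\mathbf h(2\mid1)=0$ gives $X_2=f(X_1)$. If the fibers of $f$ have sizes $k_1,\dots,k_t$, then $a=\mathbf h(2)=H(k_1/v,\dots,k_t/v)$.

Conversely, choose $f$ on $\mathbb Z_v$ with these fiber sizes. Take $\mathbf X=(Y,f(Y),Z,Y+Z)$, with $Y,Z$ independent and uniform on $\mathbb Z_v$. On $134$ its entropy function is $(\log v)U_{2,3}$. Adjoining $X_2$ adds $a$ to the entropies of $\emptyset$, $3$ and $4$, and adds nothing to those of the other subsets of $134$. The same description holds for $\mathbf h$. ∎

*Class 6.* On $(U^{123}_{2,3},U^{124}_{2,3})$, the pair $X_{34}$ is uniform and its components are independent. So both components are uniform, and their entropies are $a$ and $b$.

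On $(\hat U^1_{3,5},U^{123}_{2,3})$ we shorten the computation in [1]. The variable $X_3$ is uniform on $v$ values, and by symmetry so is $X_2$. The singletons have entropies $2a+b,a+b,a+b,a$, and
$$\mathbf h(12)=\mathbf h(234)=\mathbf h(N_4)=3a+2b,\qquad\mathbf h(14)=3a+b.$$
Thus each of $X_{12}$, $X_{234}$ and $X_{14}$ has independent components, and each of the first two determines $\mathbf X$. At any value $x$,
$$p(x)=p(x_1)/v=p(x_4)/v^2.$$
Every $x_1$ occurs with every $x_4$, so $p(x_1)$ and $p(x_4)$ are constant. Then $p(x_{14})$ and $p(x)$ are constant as well. Therefore $a=\mathbf h(4)=\log v_1$, where $v_1$ is the number of values of $X_4$. Also $b=\mathbf h(N_4)-\mathbf h(14)=\log v_2$, where $v_2=p(x_{14})/p(x)$ counts the values of $\mathbf X$ that extend $x_{14}$.

On both faces the "if" part follows from (1) and Lemma 1. ∎

### D. Faces involving $R^{1234}$

*Class 7.* The points with $b=0$ are covered by class 3. For $b>0$ we use a standard mixing argument (compare [12, Lemma 4]).

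Choose $v\ge2$ so large that $\varepsilon=a/\log v\le1$ and $H(\varepsilon,1-\varepsilon)\le b$. By (1), some $\mathbf X'$ characterizes $(\log v)\mathbf r_1$. Toss an independent coin. With probability $\varepsilon$ let $\mathbf X=\mathbf X'$, and otherwise set all four coordinates equal to a new symbol. Each coordinate reveals the coin, so
$$H(X_A)=a\,\mathbf r_1(A)+H(\varepsilon,1-\varepsilon)\qquad(A\ne\emptyset).$$
Thus $(a,H(\varepsilon,1-\varepsilon))$ is entropic. Lemma 1 raises its second coordinate to $b$. ∎

### E. Non-entropic faces

Write $I(A;B\mid C)=\mathbf h(A\mid C)-\mathbf h(A\mid BC)$, omitting $C$ when it is empty. The next lemma and its proof are due to Zhang and Yeung [11].

**Lemma 4.** Every $\mathbf h\in\Gamma_4^*$ satisfies
$$\Delta(\mathbf h):=I(1;2)+I(1;34)+3I(3;4\mid1)+I(3;4\mid2)-2I(3;4)\ge0.$$

*Proof.* Adjoin a variable $X_5$ that, given $X_{34}$, has the conditional law of $X_1$ and is independent of $X_{12}$. For $i=1,2$, expansion into entropies shows that
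$$I(3;4)-I(3;4\mid i)-I(3;4\mid5)+I(3;4\mid i5)=I(i;5)-I(i;5\mid3)-I(i;5\mid4)+I(i;5\mid34).$$
The last term is zero, and $I(3;4\mid5)=I(3;4\mid1)$. Hence
$$I(3;4)-I(3;4\mid i)-I(3;4\mid1)\le I(i;5).$$
Add these inequalities for $i=1,2$, and use
$$I(1;5)+I(2;5)\le I(1;2)+I(12;5)\le I(1;2)+I(34;5)=I(1;2)+I(1;34).$$
The first step here is $I(1;2\mid5)\ge0$, and the second is data processing. ∎

*Classes 8 and 9.* Exchanging $1$ and $2$ fixes $V_8^{12}$, so we may replace $R^{13}$ by $R^{23}$. The five mutual informations in $\Delta$, in the order written, take the following values.

| Generator | Values | $\Delta$ |
|---|---|---|
| $V_8^{12}$ | $0,1,0,0,1$ | $-1$ |
| $R^{134}$ | $0,1,0,1,1$ | $0$ |
| $R^{1234}$ | $1,1,0,0,1$ | $0$ |
| $R^1,\ R^3,\ R^{23},\ U^{123}_{2,3},\ U_{3,4}$ | $0,0,0,0,0$ | $0$ |

So $\Delta(\mathbf h)=-a$ on all seven faces. By Lemma 4 and continuity, no point with $a>0$ lies in the closure of $\Gamma_4^*$. The points with $a=0$ are covered by Lemma 1 in class 8, and by the rays of class 3 in class 9. This completes the proof of the theorem. ∎
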